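# Bayes-optimal Learning of Deep Random Networks on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest test error that any learner can reach when noisy labels are generated by a network of fixed depth, with random Gaussian weights and Lipschitz activations. The input distribution is arbitrary, apart from a fourth-moment bound on the norm. We prove that the Bayes-optimal error matches that of a Gaussian process whose kernel is built layer by layer. With $n$ samples, a layer of width $k$ behaves as if the part of its incoming kernel above the spectral level $k/n$ were known, and as if it had infinite width for the rest. For any prescribed accuracy, the formula holds for regression and classification once the widths exceed a constant, at all sample sizes outside a set of bounded logarithmic measure. These constants do not depend on the dimension, the widths or the data. For regression we also bound the discrepancy at every sample size. As an application, we compute learning curves for independent binary features with a $1/i$ spectrum. On such data, with one hidden layer of extensive width, fixed kernels are suboptimal at $n=d^\beta$ for every $\beta>1$.

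## 1. Introduction

How much data does it take to learn a deep network to a given accuracy? Cui, Krzakala and Zdeborová [1] posed this question for a target with random Gaussian weights. They took Gaussian inputs in dimension $d$, with widths and sample size $n$ proportional to $d$. They conjectured that the target then acts as a noisy linear function, so that ridge and kernel regression are Bayes-optimal. Their experiments indicated that this fails with more samples, and they asked for a theory of the superlinear regimes.

Later work has treated further scalings of $n$, largely for Gaussian inputs [2–5]. The restriction on the inputs matters. Real data have clusters, low-dimensional structure and spectra spread over many scales, and such structure affects whether learning features is useful [6]. One would like a rule that takes the data distribution, the widths and $n$, and returns the optimal error.

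We give such a rule. It expresses a simple idea: a layer of $k$ neurons has about $n/k$ samples per neuron. What a neuron could learn from that many samples can be treated as known, and the remainder can be treated as Gaussian.

**Main contributions.** For fixed depth, Lipschitz activations, positive label noise and any input distribution satisfying the moment bound (1), we prove the following.

- **A conditional Gaussian equivalence property** (Proposition 3.1). It holds for arbitrary inputs and widths, and it allows the neurons to be partly known.
- **A formula for the Bayes-optimal error** in terms of a recursion on kernels. Theorem 3.2 bounds its error for regression at every $n$. Theorem 3.3 shows that, for sufficiently large widths, it is accurate for regression and classification outside a set of sample sizes of bounded logarithmic measure.
- **Deterministic formulas in two regimes**, under further assumptions on the activations and widths. In the first, the infinite-width kernel is optimal (Section 4). In the second, with inputs on a sphere, features are learned (Section 5).

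The results are information-theoretic and do not provide an efficient learner. They also leave open the exact error inside the exceptional set. For isotropic data and extensive width, that set corresponds to the window $n\asymp d^2$.

### 1.1 Related works

**Bayes-optimal learning of networks.** The closest rigorous result is that of Camilli, Tieplova, Bergamin and Barbier [2]. They prove the conjecture of [1] for standard Gaussian inputs and smooth odd activations. Their reduction holds for $n=o(d_{\min}^{3/2})$, where $d_{\min}$ is the smallest layer size. At $n\asymp d^2$, quadratic activations are treated in [3], and replica predictions for multilayer networks are given in [4]. The cavity analysis of [5] assigns an effective channel to each neuron. That picture, and the specialization transition of committee machines [7], are antecedents of our level $k/n$.

**Adaptive kernels.** Several theories describe trained or Bayesian networks by kernels that are renormalized or adapt to the data [8–10], and [11] proposes a spectral theory of hierarchical feature learning. Our recursion differs from these and describes the information-theoretic optimum.

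**Gaussian equivalence.** Equivalence theorems for random features concern fixed weights and random inputs [12, 13]. Quantitative central limit theorems compare a random network with its infinite-width limit [14–16]. We remove the randomness of one layer at a time and keep all later layers at finite width. The argument builds on the relation between Stein kernels and transport [17]. We also use the Wasserstein continuity of entropy [18], and the device of adding weak observations to pass from entropy to test error [19].

## 2. Setting

Inputs are drawn independently from a distribution $\rho$ on $\mathbb R^d$ with

$$\mathbb E\,(\|x\|^2/d)^2\le B. \tag{1}$$

Set $k_0=d$ and $k_{L+1}=1$. The target $f=z_{L+1}$ has hidden widths $k_1,\dots,k_L$ and is defined by

$$h_0=x,\qquad z_\ell=\frac{W_\ell h_{\ell-1}}{\sqrt{k_{\ell-1}}},\qquad h_\ell=\sigma_\ell(z_\ell).$$

All weights are independent $\mathcal N(0,1)$. Each $\sigma_\ell$ is $\Lambda$-Lipschitz, with $|\sigma_\ell(0)|\le\Lambda$. This covers ReLU, tanh and erf.

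Labels are $y=f(x)+\sqrt\Delta\,\xi$ for regression and $y=\operatorname{sign}(f(x)+\sqrt\Delta\,\xi)$ for classification, where $\xi\sim\mathcal N(0,1)$ and $\Delta>0$. The learner knows the model but not the weights, and receives a set $\mathcal D_n$ of $n$ examples. The Bayes-optimal errors are

$$\epsilon^{\rm BO}_{\rm reg}(n)=\mathbb E\big(f(x)-\mathbb E[f(x)\mid x,\mathcal D_n]\big)^2,\qquad 
\epsilon^{\rm BO}_{\rm class}(n)=\frac{1-\mathbb E\big|\mathbb E[y\mid x,\mathcal D_n]\big|}{2}.$$

The letter $C$ denotes constants that depend only on $L,\Lambda,B,\Delta$.

**Kernels.** A kernel is a function $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a square-integrable map into a separable Hilbert space. It defines an operator on $L^2(\rho)$ with eigenvalues $\lambda_i$, and

$$\operatorname{tr}K=\mathbb E_xK(x,x)=\sum_i\lambda_i,\qquad \|K\|^2=\mathbb E_{x,x'}K(x,x')^2=\sum_i\lambda_i^2 .$$

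We write $K(X)$ for the Gram matrix on a sample $X$, and ${\rm GP}(K)$ for the centered Gaussian process with covariance $K$. Let $\epsilon^{\rm GP}(K,n)$ be the Bayes-optimal error when $f\sim{\rm GP}(K)$ and $K$ is known. For regression this is the error of kernel ridge regression:

$$\epsilon^{\rm GP}_{\rm reg}(K,n)=\mathbb E_{x,X}\big[K(x,x)-K(x,X)(K(X)+\Delta I)^{-1}K(X,x)\big].$$

## 3. Bayes-optimal Error

### 3.1 A conditional Gaussian equivalence property

Consider layer $\ell$, of width $k=k_\ell$, on $N$ inputs. Suppose that neuron $j$ has pre-activations $m_j+\zeta_j\in\mathbb R^N$. The $m_j$ are deterministic and the $\zeta_j$ are independent $\mathcal N(0,V)$. Put $H_j=\sigma_\ell(m_j+\zeta_j)$. The next layer receives

$$Z=k^{-1/2}\sum_{j\le k}w_jH_j^\top ,$$

where the $w_j$ are the columns of $W_{\ell+1}$. Let $Z'$ be a matrix of the same size with independent rows $\mathcal N\big(0,\,k^{-1}\sum_j\mathbb E H_jH_j^\top\big)$.

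Let $u$ be the random map from the pre-activations of layer $\ell+1$ to the output. It is the identity if $\ell=L$. We apply it to each column, and take its weights independent of $Z$ and $Z'$.

**Proposition 3.1.** *For all widths and all $N$, $m_j$ and $V$, the laws of $u(Z)$ and $u(Z')$ satisfy*

$$\mathcal W_2^2\big(u(Z),u(Z')\big)\le C\sqrt{N/k}\;\|V\|_F ,$$

*where $\mathcal W_2$ is the quadratic Wasserstein distance on $\mathbb R^N$.*

The proof is in Appendix A. The cost per label vanishes as soon as $\|V\|_F^2\ll Nk$. This allows $N\gg k$, where the empirical Gram matrix of the layer has rank at most $k$ and can be far from its mean.

### 3.2 The water-filling recursion

Fix $n$ and start from $K_0(x,x')=x\cdot x'/d$. For $\ell=1,\dots,L$, perform three steps.

1. **Split.** Let $(\lambda_i,e_i)$ be the eigenpairs of $K_{\ell-1}$, and put $\theta_\ell=k_\ell/n$. Set
$$A_\ell(x,x')=\sum_i(\lambda_i-\theta_\ell)_+\,e_i(x)e_i(x'),\qquad V_\ell=K_{\ell-1}-A_\ell. \tag{2}$$
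2. **Sample** independent functions $g_1,\dots,g_{k_\ell}\sim{\rm GP}(A_\ell)$.
3. **Average** over the remainder:
$$K_\ell(x,x')=\frac1{k_\ell}\sum_{j=1}^{k_\ell}\mathbb E_{\zeta\sim{\rm GP}(V_\ell)}\Big[\sigma_\ell\big(g_j(x)+\zeta(x)\big)\,\sigma_\ell\big(g_j(x')+\zeta(x')\big)\Big]. \tag{3}$$

In (2) we use the versions $e_i(x)=\lambda_i^{-1}\mathbb E_{x'}K_{\ell-1}(x,x')e_i(x')$, so that $A_\ell$ and $V_\ell$ are both kernels. We call the resulting random kernel $K_L^{(n)}$.

The split (2) is the reverse water-filling of rate-distortion theory. If no eigenvalue exceeds its level, $K_L^{(n)}$ is the infinite-width kernel. At level zero, the recursion would produce the kernel of the last hidden layer of a random target.

We also use *general recursions*. These replace (2) by any split $K_{\ell-1}=A_\ell+V_\ell$ into two kernels, chosen measurably from the earlier draws, with $A_\ell$ of finite rank. Define

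$$\eta=\frac1n+\sum_{\ell=1}^L\mathbb E\Big[\frac1{k_\ell}+\frac{k_\ell}{n}\operatorname{rank}A_\ell+\frac n{k_\ell}\|V_\ell\|^2\Big]. \tag{4}$$

The rank term pays for revealing the $g_j$, and the last term pays for making the remainder Gaussian. For water-filling, each of these two terms is at most $\chi(K_{\ell-1},\theta_\ell)$, where

$$\chi(K,\theta)=\sum_i\frac{\min(\lambda_i,\theta)^2}{\theta}=\sum_i\lambda_i\min\Big(\frac{\lambda_i}{\theta},\frac{\theta}{\lambda_i}\Big).$$

Thus $\chi$ measures the variance carried by eigenvalues comparable to $\theta$.

### 3.3 Bayes-optimal errors

**Theorem 3.2 (every sample size).** *In the setting of Section 2, for every $n\ge1$ and every general recursion,*

$$\big|\epsilon^{\rm BO}_{\rm reg}(n)-\mathbb E\,\epsilon^{\rm GP}_{\rm reg}(K_L,n)\big|\le C\eta^{1/72}.$$

We have not optimized the exponent. The next theorem shows that the water-filling recursion is accurate at most sample sizes, whatever the data.

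**Theorem 3.3 (the learning curve).** *For every $\delta>0$ there is $M=M(\delta,L,\Lambda,B,\Delta)$ with the following property. For every $d$, every $\rho$ satisfying (1), and all widths $k_1,\dots,k_L\ge M$, there is a set $\mathcal E$ of positive integers with $\sum_{n\in\mathcal E}1/n\le M$ such that*

$$\big|\epsilon^{\rm BO}(n)-\mathbb E\,\epsilon^{\rm GP}\big(K_L^{(n)},n\big)\big|\le\delta\qquad\text{for all }n\notin\mathcal E, \tag{5}$$

*both for regression and for classification.*

Theorem 3.2 is proved in Appendices B and C, and Theorem 3.3 in Appendices D and E.

On a logarithmic axis running up to a power of $d$, the set $\mathcal E$ occupies a fraction $O(1/\log d)$. Moreover $\epsilon^{\rm BO}$ is nonincreasing, and every interval $[n,e^{M+1}n]$ contains an integer outside $\mathcal E$. So (5) determines the whole learning curve, up to $\delta$ in the error and a constant factor in $n$. Evaluating it requires no sampling from the posterior over the weights.

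## 4. Optimality of Kernel Regression

Let $\Sigma=\mathbb E\,xx^\top$ and $k_{\min}=\min_{1\le\ell\le L}k_\ell$. Let $Q_L$ be the infinite-width kernel, obtained by taking every $A_\ell=0$.

**Corollary 4.1.** *If the activations are odd, then for every $\rho$ satisfying (1),*

$$\big|\epsilon^{\rm BO}_{\rm reg}(n)-\epsilon^{\rm GP}_{\rm reg}(Q_L,n)\big|\le C\Big(\frac{n\operatorname{tr}\Sigma^2}{d^2k_{\min}}+\frac1{k_{\min}}+\frac1n\Big)^{1/72}.$$

In the setting of [1], $\operatorname{tr}\Sigma^2=O(d)$ and $k_{\min}\asymp d$. The agreement found there between the Bayes-optimal and kernel errors therefore holds, for $\Delta>0$, throughout $1\ll n\ll d^2$. It does not require Gaussian inputs.

## 5. Beyond Fixed Kernels

The recursion also reduces to a deterministic formula in a regime where features are learned. In this section we assume that:

- $\|x\|^2=d$ almost surely;
- each $\sigma_\ell$ and its first three derivatives are bounded by $\Lambda$;
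- $\mathbb E\,\sigma_\ell(\xi)^2=1$.

Let $\varphi_\ell(t)=\mathbb E\,\sigma_\ell(\xi)\sigma_\ell(\xi')$ for standard Gaussians with correlation $t$. Write

$$\Phi(t)=\varphi_L\circ\dots\circ\varphi_1(t)=\sum_{p\ge0}\Phi_pt^p.$$

By the Hermite expansion, the $\Phi_p$ are nonnegative and sum to one. With $A_1$ as in (2), define the kernel

$$R(x,x')=\Phi\big(x\cdot x'/d\big)-\Phi\big(A_1(x,x')\big).$$

**Corollary 5.1.** *Under these assumptions, if $k_1=k_{\min}$, then*

$$\big|\epsilon^{\rm BO}_{\rm reg}(n)-\epsilon^{\rm GP}_{\rm reg}(R,n)\big|\le C\Big(\chi(K_0,k_1/n)+\frac1{k_1}+\sum_{\ell=1}^L\frac{k_\ell k_{\ell+1}}n\Big)^{1/72}.$$

When this bound is small, the component of the target that depends only on the leading input directions contributes no error, at any polynomial degree. What remains is a kernel regression problem.

**A power-law spectrum.** Let the coordinates $x_i=\pm\sqrt{d\lambda_i}$ have independent uniform signs, with $\lambda_i\propto1/i$ and $\sum_{i\le d}\lambda_i=1$.

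**Corollary 5.2.** *For these inputs and activations, let $k_\ell=\lfloor d^\kappa\rfloor$ and $n=\lfloor d^\beta\rfloor$, with $\kappa>0$. Assume $\beta>\kappa$ if $L=1$, and $\beta>2\kappa$ if $L\ge2$. Then*

$$\lim_{d\to\infty}\epsilon^{\rm BO}_{\rm reg}(n)=\sum_{p\ge1}\Phi_p\;\mathbb P\Big(U_1+\dots+U_p>\beta,\ \max_{j\le p}U_j>\beta-\kappa\Big), \tag{6}$$

*where the $U_j$ are independent and uniform on $[0,1]$. For $L=1$, the error of the best predictor that is linear in the labels converges to $\sum_p\Phi_p\,\mathbb P(U_1+\dots+U_p>\beta)$.*

Take $L=1$, extensive width $\kappa=1$, and a nonconstant activation. The activation is bounded, so infinitely many $\Phi_p$ are positive, and the two limits differ for every $\beta>1$. On these data, ridge regression with any fixed kernel is therefore suboptimal as soon as $n=d^{1+\varepsilon}$. The Bayes-optimal error decreases continuously and reaches zero at $\beta=2$.

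The three corollaries are proved in Appendix F.

## Conclusion

For wide networks of fixed depth with noisy labels, one recursion gives the Bayes-optimal learning curve on any input distribution satisfying (1), outside a bounded logarithmic measure of sample sizes. A layer of width $k$ enters through the spectral level $k/n$ and through its $k$ sampled features. Three questions remain open: the exact error inside the transition windows, the case of noiseless labels, and the part of the curve that efficient algorithms can reach.

## References

1. H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML 2023; arXiv:2302.00375.
2. F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.
3. A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. arXiv:2408.03733.
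4. J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical physics of deep learning: optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
5. M.-T. Nguyen, J. Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395.
6. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. When do neural networks outperform kernel methods? NeurIPS 2020.
7. B. Aubin et al. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS 2018.
8. Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. Phys. Rev. X, 2021.
9. I. Seroussi, G. Naveh, Z. Ringel. Separation of scales and a thermodynamic description of feature learning in some CNNs. Nat. Commun., 2023.
10. A. Yang et al. A theory of representation learning gives a deep generalisation of kernel methods. ICML 2023.
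11. Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612.
12. H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.
13. D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.
14. R. Eldan, D. Mikulincer, T. Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. COLT 2021.
15. A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. Mach. Learn., 2024.
16. S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. Probab. Theory Relat. Fields, 2025.
17. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal., 2015.
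18. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.
19. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
20. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
21. D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.
22. H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Commun. Math. Phys., 1981.

## Appendix A. Conditional Gaussian equivalence

We prove Proposition 3.1. The case $V=0$ is immediate, so assume $V\ne0$.

**Step 1: the upper layers.** For $v\in\mathbb R^p$, write $|v|_q=(p^{-1}\sum_i|v_i|^q)^{1/q}$. A normalized Gaussian weight matrix sends a fixed vector $v$ to a vector with independent $\mathcal N(0,|v|_2^2)$ entries. By induction over the layers,

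$$\mathbb E\,(u(z)-u(z'))^2\le C|z-z'|_2^2 \tag{7}$$

for deterministic $z,z'$. The same bound holds starting from any layer.

Fix $\varepsilon>0$ and replace each of $\sigma_\ell,\dots,\sigma_L$ by $\mathbb E\,\sigma(\cdot+\varepsilon\xi)$. The new activations are smooth and $\Lambda$-Lipschitz. They satisfy $|\sigma''|\le\Lambda/\varepsilon$ and are uniformly within $\Lambda\varepsilon$ of the old ones.

By the same induction, each coordinate of $u(Z)$ moves by at most $C\varepsilon$ in $L^2$. So does each coordinate of $u(Z')$, if we generate the rows of $Z'$ by integrating the old and new features against the same white noise. Smoothing thus costs $C\varepsilon\sqrt N$ in $\mathcal W_2$.

For the smoothed network and deterministic $z,v,v'$,

$$\mathbb E\,(\nabla u(z)\cdot v)^4\le C|v|_4^4,\qquad \mathbb E\,(v^\top\nabla^2u(z)v')^2\le C\varepsilon^{-2}|v|_4^2|v'|_4^2. \tag{8}$$

Indeed, an activation maps the first variations $v,v'$ to $\sigma'v,\sigma'v'$. It maps the second variation $w$, initially zero, to $\sigma'w+\sigma''vv'$, and $|\sigma''vv'|_2\le(\Lambda/\varepsilon)|v|_4|v'|_4$. Each weight matrix is independent of the vectors it acts on, so (8) follows by induction.

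**Step 2: interpolation.** Put $H_j^\circ=H_j-\mathbb EH_j$. Let $\Xi$ be an independent matrix with independent rows $\mathcal N(0,k^{-1}\sum_j\operatorname{Cov}H_j)$. Define

$$Z_t=k^{-1/2}\sum_jw_j\big(\mathbb EH_j+\sqrt t\,H_j^\circ\big)^\top+\sqrt{1-t}\;\Xi,\qquad Y_t=u(Z_t)+\varepsilon\xi,$$

with independent $\xi\sim\mathcal N(0,I_N)$. Then $Z_1=Z$, and $Z_0$ has the law of $Z'$.

The Gaussian covariance identity states that, for smooth $G$ with polynomially growing derivatives,

$$\mathbb E\big[H^\circ_{j\mu}G(\zeta_j)\big]=\sum_\nu V_{\mu\nu}\,\mathbb E\big[\tau_{j\mu}\,\partial_\nu G(\zeta_j)\big], \tag{9}$$

where

$$\tau_{j\mu}=\int_0^1\mathbb E_{\zeta'}\,\sigma_\ell'\big(m_{j\mu}+s\zeta_{j\mu}+\sqrt{1-s^2}\,\zeta'_\mu\big)\,ds$$

and $\zeta'$ is an independent copy of $\zeta_j$. Set

$$c_j^{\mu\nu}=\tau_{j\mu}\,\sigma'_\ell(m_{j\nu}+\zeta_{j\nu}),\qquad \bar c^{\mu\nu}=\frac1k\sum_j\mathbb Ec_j^{\mu\nu},\qquad E^{\mu\nu}=\frac1k\sum_jc_j^{\mu\nu}w_jw_j^\top-\bar c^{\mu\nu}I .$$

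The $c_j^{\mu\nu}$ are independent over $j$ and bounded by $\Lambda^2$. By (9), the rows of $\Xi$ have covariance entries $V_{\mu\nu}\bar c^{\mu\nu}$.

Take $\psi\in C_c^\infty(\mathbb R^N)$ and differentiate $\mathbb E\psi(Y_t)$ for $0<t<1$. Apply (9) to the terms containing $H_j^\circ$, and Gaussian integration by parts to the term containing $\Xi$. This gives

$$\frac d{dt}\mathbb E\psi(Y_t)=\frac12\mathbb E\Big[\sum_{\mu,\nu}\Gamma_{\mu\nu}\,\partial_{\mu\nu}\psi(Y_t)+\sum_\mu b_\mu\,\partial_\mu\psi(Y_t)\Big], \tag{10}$$

with

$$\Gamma_{\mu\nu}=V_{\mu\nu}\big\langle E^{\mu\nu},\nabla u_\mu\nabla u_\nu^\top\big\rangle,\qquad b_\mu=V_{\mu\mu}\big\langle E^{\mu\mu},\nabla^2u_\mu\big\rangle .$$

Here $\nabla u_\mu$ and $\nabla^2u_\mu$ are evaluated at column $\mu$ of $Z_t$.

**Step 3: fluctuations.** Fix $\mu,\nu$ and drop them from $c_j$, $\bar c$ and $E$. Let $S$ be $\nabla u_\mu\nabla u_\nu^\top$ or, when $\mu=\nu$, possibly $\varepsilon\nabla^2u_\mu$. We claim that

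$$\mathbb E\langle E,S\rangle^2\le C/k. \tag{11}$$

Let $\mathbb E_u$ average over the weights of $u$ alone. By (8),

$$\mathbb E_u(v^\top Sv')^2\le C|v|_4^2|v'|_4^2 \tag{12}$$

for all $v,v'$ that do not depend on those weights. Taking $v,v'$ to be independent standard Gaussian vectors, and then equal ones, gives $\mathbb E_u\|S\|_F^2\le C$ and $\mathbb E_u(\operatorname{tr}S)^2\le C$.

Condition on the $\zeta_j$ and on $\Xi$, and write $W=W_{\ell+1}$. The matrix $S$ depends on $W$ only through $WP$. Here $P$ is the projector in $\mathbb R^k$, of rank at most two, onto the span of the interpolated feature vectors of inputs $\mu$ and $\nu$. With $W'$ an independent copy of $W$, put

$$\tilde W=W(I-P)+W'P.$$

This is a standard Gaussian matrix independent of $S$.

Let $D=\operatorname{diag}(c_j)$. Since $W=\tilde W+(W-W')P$, the difference $WDW^\top-\tilde WD\tilde W^\top$ is a sum of at most eight terms $vv'^\top$. In each term, $v$ and $v'$ have Gaussian entries of bounded variance and do not depend on the weights of $u$. By (12), replacing $W$ by $\tilde W$ in $E$ changes $\langle E,S\rangle$ by at most $C/k$ in $L^2$.

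After this replacement, $\langle E,S\rangle$ equals

$$\frac1k\sum_jc_j\big(\tilde w_j^\top S\tilde w_j-\operatorname{tr}S\big)+\Big(\frac1k\sum_jc_j-\bar c\Big)\operatorname{tr}S .$$

Given $S$ and the $\zeta_j$, the summands in the first term are independent and centered. Its second moment is therefore at most $2\Lambda^4\,\mathbb E\|S\|_F^2/k$. For the second term, apply $\mathbb E_u$ first and then use the independence of the $c_j$. This proves (11).

**Step 4: transport.** Neither $\Gamma$ nor $b$ depends on $\xi$. Integrating by parts in $\xi$ turns (10) into

$$\frac d{dt}\mathbb E\psi(Y_t)=\mathbb E\big[v_t(Y_t)\cdot\nabla\psi(Y_t)\big],\qquad v_t(Y_t)=\tfrac12\,\mathbb E\big[\varepsilon^{-1}\Gamma\xi+b\mid Y_t\big].$$

By (11), $\mathbb E\|v_t(Y_t)\|^2\le C\|V\|_F^2/(\varepsilon^2k)$.

A weakly continuous curve of laws that solves this continuity equation satisfies $\mathcal W_2(Y_0,Y_1)\le\int_0^1(\mathbb E\|v_t(Y_t)\|^2)^{1/2}dt$ [20, Theorem 8.3.1]. Removing the added noise and the smoothing, we obtain

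$$\mathcal W_2\big(u(Z),u(Z')\big)\le C\varepsilon\sqrt N+\frac{C\|V\|_F}{\varepsilon\sqrt k}.$$

Choose $\varepsilon^2=\|V\|_F/\sqrt{Nk}$. ∎

## Appendix B. Entropy of the labels

Jensen's inequality and (3) give $\mathbb E[K_\ell(x,x)^2\mid K_{\ell-1}]\le C(1+K_{\ell-1}(x,x)^2)$. The same estimate applies to the layers of the target. Hence

$$\mathbb E\,K_\ell(x,x)^2\le C,\qquad \mathbb E(\operatorname{tr}K_\ell)^2\le C,\qquad \mathbb Ef(x)^4\le C. \tag{13}$$

An *experiment* consists of $N\le2n$ independent inputs $X$, and labels $Y$ generated from the output vector $F\in\mathbb R^N$ with fixed strengths $s_\mu$:

- **Regression:** $Y_\mu=\sqrt{s_\mu}F_\mu+\xi_\mu$, with $0\le s_\mu\le1/\Delta$.
- **Classification:** $Y_\mu=\operatorname{sign}(F_\mu+\sqrt\Delta\,\xi_\mu)$, flipped independently with probability $(1-s_\mu)/2$, with $0\le s_\mu\le1$.

Maximal strength corresponds to ordinary labels. We write $\mathsf H$ for differential entropy in regression and for Shannon entropy in classification.

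**Lemma B.1.** *If $\mathbb E\|F-F'\|^2\le Nv$ for some coupling, then the corresponding labels satisfy $|\mathsf H(Y)-\mathsf H(Y')|\le N\omega(v)$, where $\omega(v)=C(v^{1/4}+v)$.*

*Proof.* Use the same noise for $Y$ and $Y'$.

For regression, let $p$ be the density of $Y$. The function $-\log p$ has Hessian at most $I$, and its gradient at $Y$ is $\mathbb E[\xi\mid Y]$. Therefore

$$\mathsf H(Y')\le-\mathbb E\log p(Y')\le\mathsf H(Y)+\sqrt{N\,\mathbb E\|Y-Y'\|^2}+\tfrac12\mathbb E\|Y-Y'\|^2 .$$

The same holds with $Y$ and $Y'$ exchanged.

For classification, $p_\mu=\mathbb P(Y_\mu\ne Y'_\mu)\le C\,\mathbb E|F_\mu-F'_\mu|$. The two entropies differ by at most the entropy of the set of disagreements. This is at most $\sum_\mu2\sqrt{p_\mu}\le CNv^{1/4}$. ∎

**Proposition B.2.** *If $\eta\le1$, then for every experiment,*

$$\big|\mathsf H_{\rm net}(Y\mid X)-\mathsf H_{\rm GP}(Y\mid X,K_L)\big|\le Cn\,\eta^{1/8}.$$

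*The first entropy refers to the network target, and the second to a target drawn from ${\rm GP}(K_L)$.*

*Proof.* Let $\mathsf H_\ell(K)$ be the entropy of $Y$ given $X$ when the pre-activations of layer $\ell+1$ are independent ${\rm GP}(K)$, and the later layers are those of the target. The two entropies in the statement are $\mathsf H_0(K_0)$ and $\mathbb E\,\mathsf H_L(K_L)$. We compare consecutive terms.

Condition on the recursion up to the split $K=K_{\ell-1}=A+V$. Put $k=k_\ell$, $\theta=k/n$ and $r=\operatorname{rank}A$. Write the pre-activations of layer $\ell$ as $g_j+\zeta_j$, and let $G=(g_j)_{j\le k}$.

*Revealing $G$.* Let $a_1,\dots,a_r$ be the nonzero eigenvalues of $A$. Let $\tilde G$ consist of the $kr$ coordinates of the $g_j$ in its eigenbasis, each observed with independent $\mathcal N(0,\theta)$ noise. Data processing gives

$$\mathsf H(Y\mid X,G)\le\mathsf H_{\ell-1}(K)\le\mathsf H(Y\mid X,\tilde G)+I(G;\tilde G).$$

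Since $\log(1+t)\le\sqrt t$,

$$I(G;\tilde G)=\frac k2\sum_{i\le r}\log\Big(1+\frac{a_i}\theta\Big)\le\frac n2\sqrt{r\theta\operatorname{tr}K}.$$

Draw $G'$ from the conditional law of $G$ given $\tilde G$, independently of everything else. Then $\mathbb E\|g_j-g'_j\|^2_{L^2(\rho)}\le2r\theta$. Run the network on $G$ and on $G'$, with the same $\zeta_j$ and the same later weights. Given $(X,G,\tilde G)$, this couples the law of $F$ given $(X,G)$ with its law given $(X,\tilde G)$.

By (7), the average cost of this coupling is at most $CNr\theta$. Lemma B.1 and the concavity of $\omega$ yield

$$0\le\mathsf H_{\ell-1}(K)-\mathsf H(Y\mid X,G)\le\frac n2\sqrt{r\theta\operatorname{tr}K}+N\omega(Cr\theta). \tag{14}$$

*Averaging the remainder.* Given $(X,G)$, apply Proposition 3.1 with $m_j=g_j(X)$ and covariance $V(X)$. The rows of $Z'$ then have covariance $K_\ell(X)$. Also

$$\mathbb E_X\|V(X)\|_F^2\le N\,\mathbb E_xK(x,x)^2+N^2\|V\|^2 .$$

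Lemma B.1 and Jensen's inequality give

$$\big|\mathsf H(Y\mid X,G)-\mathbb E_G\mathsf H_\ell(K_\ell)\big|\le N\omega\bigg(C\sqrt{\frac{\mathbb E_xK(x,x)^2+n\|V\|^2}{k}}\bigg). \tag{15}$$

Average (14) and (15) over the earlier draws, using (4), (13) and concavity. Summing over $\ell$ finishes the proof. ∎

## Appendix C. Regression

A *model* is a prior on $f$ with $\mathbb Ef(x)^4\le C$, possibly with side information given to the learner. Its entropies and errors are conditional on that information and averaged over it.

**Lemma C.1.** *Let $K$ be a random kernel with $\mathbb EK(x,x)^2\le C$, and let $\gamma\ge1/n$. Suppose that, in every regression experiment, the entropy of a model is within $\gamma n$ of that of ${\rm GP}(K)$ with $K$ known. Then the Bayes-optimal error $\epsilon$ of the model satisfies*

$$\big|\epsilon(n)-\mathbb E\,\epsilon^{\rm GP}_{\rm reg}(K,n)\big|\le C\gamma^{1/9}.$$

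*Proof.* Both errors are bounded, so we may assume that $\gamma$ is smaller than a constant.

*Comparing two models.* Consider a scalar $U$ observed through $\sqrt sU+\xi$. The derivative in $s$ of the mutual information is half the minimum mean-square error. The derivative of that error is $-\mathbb E\operatorname{Var}(U\mid\sqrt sU+\xi)^2$ [21]. Hence

$$\frac s2\Big(\operatorname{Var}U-s\,\mathbb E(U-\mathbb EU)^4\Big)\le I(U;\sqrt sU+\xi)\le\frac s2\operatorname{Var}U .$$

Append $n'$ labels of strength $s\le1/\Delta$ to $j$ ordinary labels, where $j+n'\le2n$. By the chain rule, the increase in entropy, minus the entropy of the added noise, is a sum of $n'$ such informations. In each of them, the average conditional variance lies between $\epsilon(j+n')$ and $\epsilon(j)$. The average conditional fourth central moment is at most $C$.

So if two models $a,b$ have entropies within $C\gamma n$ of each other, then

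$$\epsilon_a(j+n')\le\epsilon_b(j)+Cs+\frac{C\gamma n}{sn'}. \tag{16}$$

*A model whose error varies slowly.* Put $T=\gamma^{-2/3}$ and

$$\bar K(x,x')=K(x,x')\,\mathbf 1\{K(x,x)\le T\}\,\mathbf 1\{K(x',x')\le T\}.$$

Passing from $K$ to $\bar K$ replaces some labels by pure noise. By subadditivity, the entropy decreases by an amount between $0$ and

$$\frac N2\,\mathbb E\Big[\log\big(1+K(x,x)/\Delta\big)\mathbf 1\{K(x,x)>T\}\Big]\le CnT^{-3/2}=C\gamma n .$$

Let $S_j$ be the posterior covariance kernel of ${\rm GP}(\bar K)$ after $j$ ordinary labels, and let $\bar\epsilon(j)=\mathbb E\operatorname{tr}S_j$. The Gaussian update formula gives

$$\bar\epsilon(j)-\bar\epsilon(j+1)=\mathbb E\,\frac{S_j(x,x')^2}{\Delta+S_j(x,x)}\in\Big[\frac{\mathbb E\|S_j\|^2}{\Delta+T},\ \frac{\mathbb E\|S_j\|^2}{\Delta}\Big].$$

The operators $S_j$ decrease, so $\|S_j\|$ decreases. Summing the lower bounds gives $(j+1)\,\mathbb E\|S_j\|^2\le CT$. The upper bound then gives

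$$\bar\epsilon(j)-\bar\epsilon(j+1)\le CT/(j+1).$$

*Conclusion.* Take $s=\gamma^{1/9}$ and $n'=\lceil\gamma^{7/9}n\rceil$, so that $n'\le2\gamma^{7/9}n\le n/2$. Applying (16) in both directions,

$$\bar\epsilon(n+n')-C\gamma^{1/9}\le\epsilon(n)\le\bar\epsilon(n-n')+C\gamma^{1/9}.$$

Both ends are within $CTn'/n+C\gamma^{1/9}\le C\gamma^{1/9}$ of $\bar\epsilon(n)$. The same argument applies to ${\rm GP}(K)$ itself, and the lemma follows. ∎

**Proof of Theorem 3.2.** For $\eta\le1$, use Proposition B.2 and Lemma C.1 with $\gamma=C\eta^{1/8}$. For $\eta>1$, both errors are bounded by (13). ∎

## Appendix D. Exceptional sample sizes

**Proposition D.1.** *For every $\delta>0$ and $1\le\ell\le L$, the integers $n$ with $\mathbb E\chi\big(K^{(n)}_{\ell-1},k_\ell/n\big)>\delta$ satisfy $\sum1/n\le M'$, where $M'$ depends only on $\delta,L,\Lambda,B$.*

*Proof.* For a kernel that does not depend on $n$, comparison with an integral gives

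$$\sum_{n\ge1}\frac{\chi(K,k/n)}n=\sum_i\sum_{n\ge1}\min\Big(\frac{\lambda_i^2}k,\frac k{n^2}\Big)\le2\operatorname{tr}K. \tag{17}$$

The difficulty is that $K^{(n)}_{\ell-1}$ depends on $n$. We show that its law takes boundedly many values, up to a small error.

*A distance.* Let $\mathsf d(K,K')=\|\sqrt K-\sqrt{K'}\|$, with operator square roots and the Hilbert–Schmidt norm. Take complete eigenbases of $K$ and $K'$, and put $\pi_{ij}=\langle e_i,e'_j\rangle^2$. This array is doubly stochastic, and

$$\mathsf d(K,K')^2=\sum_{ij}\pi_{ij}\big(\sqrt{\lambda_i}-\sqrt{\lambda'_j}\big)^2.$$

By Cauchy–Schwarz,

$$\sum_{ij}\pi_{ij}|\lambda_i-\lambda'_j|\le\mathsf d(K,K')\big(\sqrt{\operatorname{tr}K}+\sqrt{\operatorname{tr}K'}\big). \tag{18}$$

The left side of (18) bounds two quantities.

- It bounds $\mathsf d(p(K),p(K'))^2$ for $p(\lambda)=\min(\lambda,\theta)$ and for $p(\lambda)=(\lambda-\theta)_+$. Indeed, both functions are 1-Lipschitz and $(\sqrt a-\sqrt b)^2\le|a-b|$.
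- It bounds $\frac12|\chi(K,\theta)-\chi(K',\theta)|$, because $\min(\lambda,\theta)^2/\theta$ is 2-Lipschitz in $\lambda$.

Call two random kernels *$\varepsilon$-close* if they admit a coupling with $\mathbb E\,\mathsf d^2\le\varepsilon^2$.

*Claim.* For each $\ell$ and $\varepsilon\in(0,1]$, the positive integers can be partitioned into classes within which the kernels $K_\ell^{(n)}$ are pairwise $\varepsilon$-close. The number of classes is bounded in terms of $\varepsilon,L,\Lambda,B$.

For $\ell=0$, one class suffices. Suppose that we have such a partition for $\ell-1$. In each class, choose one of its random kernels $K^\circ$. Subdivide the class according to the value of

$$\mathbb E\operatorname{tr}\min(K^\circ,k_\ell/n)\in[0,C],$$

using intervals of length $\varepsilon$.

Let $n,n'$ lie in one subclass, with levels $\theta\le\theta'$ and splits $(A,V)$, $(A',V')$. Couple both incoming kernels to $K^\circ$. By (13) and (18), replacing either one by $K^\circ$ changes each part of its split by at most $C\varepsilon$ in $\mathbb E\,\mathsf d^2$. For $K^\circ$, changing the level from $\theta$ to $\theta'$ costs at most

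$$\mathbb E\operatorname{tr}\big[\min(K^\circ,\theta')-\min(K^\circ,\theta)\big]\le\varepsilon .$$

Hence $\mathbb E\,\mathsf d(A,A')^2+\mathbb E\,\mathsf d(V,V')^2\le C\varepsilon$.

Generate $g_j,g'_j$ by applying $\sqrt A,\sqrt{A'}$ to a common white noise, independently over $j$. Generate $\zeta,\zeta'$ in the same way from $\sqrt V,\sqrt{V'}$. Then $K_\ell^{(n)}=JJ^*$, where $J$ is the integral operator with kernel $\sigma_\ell(g_j(x)+\zeta(x))$. It acts on functions of a uniform index $j$ and of the noise defining $\zeta$. Similarly $K_\ell^{(n')}=J'J'^*$, and the Lipschitz property gives $\mathbb E\|J-J'\|^2\le C\varepsilon$.

The inequality $\|\sqrt{JJ^*}-\sqrt{J'J'^*}\|\le\sqrt2\,\|J-J'\|$ of [22] shows that the two kernels are $C\sqrt\varepsilon$-close. Starting from a smaller $\varepsilon$ proves the claim.

*End of the proof.* Apply the claim to layer $\ell-1$. In a class with representative $K^\circ$, (18) gives

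$$\mathbb E\chi\big(K_{\ell-1}^{(n)},k_\ell/n\big)\le\mathbb E\chi(K^\circ,k_\ell/n)+C\varepsilon.$$

Choose $\varepsilon$ with $C\varepsilon\le\delta/2$. By (17), the exceptional integers in each class satisfy $\sum1/n\le C/\delta$. Now sum over the classes. ∎

Add a bounded initial segment of integers to the exceptional set, to control the term $1/n$ in (4). Once the widths exceed a constant, $\eta$ is then as small as we wish outside a set with bounded $\sum1/n$. Together with Theorem 3.2, this proves Theorem 3.3 for regression.

## Appendix E. Classification

Let $m_j=\mathbb E[y\mid x,\mathcal D_j]$. In the Gaussian process model we also condition on $K_L^{(n)}$, which is held fixed as $j$ varies. With $h_2$ the binary entropy, define

$$\Psi_s(m)=h_2\Big(\frac{1+sm}2\Big)=\log2-\sum_{p\ge1}\frac{(sm)^{2p}}{2p(2p-1)},\qquad a_s(j)=\mathbb E\,\Psi_s(m_j).$$

Conditioning reduces entropy. So appending $n'$ labels of strength $s$ to $j$ ordinary labels increases the entropy by an amount between $n'a_s(j+n')$ and $n'a_s(j)$. Use Proposition B.2 with $(j,n')=(n,n)$ and with $(j,n')=(\lfloor n/2\rfloor,\lceil n/2\rceil)$. This gives

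$$a_s^{\rm net}(2n)-C\eta^{1/8}\le a_s^{\rm GP}(n)\le a_s^{\rm net}(\lfloor n/2\rfloor)+C\eta^{1/8}. \tag{19}$$

For the network, $m_j$ is a martingale, and $q(j)=\mathbb Em_j^2$ is nondecreasing with values in $[0,1]$. We have

$$\sum_{n\ge1}\frac{q(2n)-q(\lfloor n/2\rfloor)}n\le C,$$

because the increment $q(i+1)-q(i)$ appears only for $i/2<n\le2i+1$.

Therefore $\mathbb E(m_{2n}-m_{\lfloor n/2\rfloor})^2\le\delta'$ outside a set with $\sum1/n\le C/\delta'$. The function $\Psi_s(m)$ is uniformly continuous in $(s,m)$, and $a_s$ is nonincreasing. By (19) and Appendix D, we can thus make

$$\sup_{0\le s\le1}\big|a_s^{\rm net}(n)-a_s^{\rm GP}(n)\big|$$

smaller than any prescribed constant, for all sufficiently large widths and all $n$ outside a set with bounded $\sum1/n$.

The functions $\Psi_s$ span a dense subspace of $C[0,1]$. Indeed, by the series above, a signed measure that annihilates all of them has vanishing even moments, and so is zero. Each $\Psi_s$ is even. Hence there is a finite combination $\sum_it_i\Psi_{s_i}$, depending only on $\delta$, that is within $\delta/2$ of $|m|$ on $[-1,1]$.

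Make the supremum above smaller than $\delta/\sum_i|t_i|$. Then $\mathbb E|m_n|$ differs by at most $2\delta$ between the two models, and their classification errors differ by at most $\delta$. This completes the proof of Theorem 3.3. ∎

## Appendix F. Deterministic formulas

**Proof of Corollary 4.1.** Take $A_\ell=0$, so that $K_\ell=Q_\ell$. Odd activations have mean zero under centered Gaussians, and (9) extends to Lipschitz functions by smoothing. It gives $|Q_\ell(x,x')|\le\Lambda^2|Q_{\ell-1}(x,x')|$. Therefore

$$\|V_\ell\|^2\le C\|K_0\|^2=C\operatorname{tr}\Sigma^2/d^2.$$

Apply Theorem 3.2. ∎

**Proof of Corollary 5.1.** Let $\eta'$ be the quantity in parentheses in the statement. We may assume $\eta'\le1$.

Use water-filling in the first layer. For $1\le\ell\le L$, split $K_\ell=A_{\ell+1}+V_{\ell+1}$ with

$$A_{\ell+1}(x,x')=\frac1{k_\ell}\sum_j\bar h_j(x)\bar h_j(x'),\qquad \bar h_j(x)=\mathbb E_\zeta\,\sigma_\ell(g_j(x)+\zeta(x)).$$

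Then $\operatorname{rank}A_{\ell+1}\le k_\ell$. By (9), $V_{\ell+1}(x,x')=V_\ell(x,x')\,c_\ell(x,x')$ with $|c_\ell|\le\Lambda^2$. Since $k_1=k_{\min}$, this recursion has $\eta\le C\eta'$.

Fix $x,x'$ and condition on the earlier layers. Each of $K_\ell(x,x')$, $A_{\ell+1}(x,x')$ and $c_\ell(x,x')$ is an average of $k_\ell$ independent bounded terms. Let $(v,v')$ be a centered Gaussian pair with variances $K_{\ell-1}(x,x)$ and $K_{\ell-1}(x',x')$. The three conditional means are, in order:

- $\mathbb E\sigma_\ell(v)\sigma_\ell(v')$ at covariance $K_{\ell-1}(x,x')$;
- $\mathbb E\sigma_\ell(v)\sigma_\ell(v')$ at covariance $A_\ell(x,x')$;
- $\mathbb E\sigma'_\ell(v)\sigma'_\ell(v')$ at covariance $(A_\ell+sV_\ell)(x,x')$, integrated over $s\in[0,1]$.

By Gaussian interpolation and the derivative bounds, these means are Lipschitz in the covariance matrix. By induction, all three quantities are within $C/\sqrt{k_1}$ in $L^2$ of the deterministic values obtained by iterating the means.

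In the deterministic iteration the variances equal one. Both $K$ and $A$ are mapped entrywise by $\varphi_\ell$, and $c_\ell$ is the corresponding difference quotient of $\varphi_\ell$. The product of these quotients with $V_1$ telescopes to $R$. Hence

$$\mathbb E\big(V_{L+1}(x,x')-R(x,x')\big)^2\le C\,V_1(x,x')^2/k_1. \tag{20}$$

Up to a constant, the regression entropy of ${\rm GP}(K)$ is $\frac12\mathbb E\log\det(I+DK(X)D)$, where $D=\operatorname{diag}(\sqrt{s_\mu})$. We change the kernel in two steps.

- Removing $A_{L+1}$ from $K_L$ changes the entropy by at most $C\sqrt{k_Ln}$. Indeed, its Gram matrix has rank at most $k_L$ and trace at most $Cn$.
- Replacing $V_{L+1}$ by $R$ changes it by at most $C\sqrt n\,\mathbb E\|V_{L+1}(X)-R(X)\|_F$. By (20), this is at most $Cn\sqrt{\eta'}$.

Combine these bounds with Proposition B.2, and apply Lemma C.1 with the kernel $R$. ∎

**Proof of Corollary 5.2.** Write $\lambda_i=1/(iH_d)$ with $H_d=\sum_{i\le d}1/i$, and put $\theta=k_1/n$. Comparison with an integral gives

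$$\chi(K_0,\theta)=\sum_i\min\big(\theta,\lambda_i^2/\theta\big)\le2/H_d\to0 .$$

By Corollary 5.1, it remains to compute $\epsilon^{\rm GP}_{\rm reg}(R,n)$.

The eigenfunctions of $R$ are the products $\prod_{i\in S}\operatorname{sign}x_i$. To describe the eigenvalues $R_S$, consider the following random draw.

1. Choose $p$ with probability $\Phi_p$.
2. Choose $p$ independent indices $i_1,\dots,i_p$ with law $(\lambda_i)$.
3. Mark each index $i$ independently with probability $\min(1,\theta/\lambda_i)$.

Expanding $\Phi(K_0)-\Phi(A_1)$ shows that $R_S$ is the probability that some index is marked and that $S$ is the set of indices of odd multiplicity.

As $d\to\infty$, the variables $\log_di_j$ converge in law to the $U_j$. With probability tending to one, the indices are distinct, and $i_j$ is marked exactly when $\log_di_j>\beta-\kappa$. For a typical draw containing a mark, tuples of distinct indices contribute

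$$p!\,\Phi_p\prod_j\lambda_{i_j}=d^{-\sum_j\log_di_j+o(1)}$$

to $R_S$. Tuples with repeated indices have total mass $o(1)$. So the sets $S$ for which they supply more than half of $R_S$ also have total mass $o(1)$. It follows that, for every $b>0$,

$$\sum_{S:\,R_S\le d^{-b}}R_S\ \longrightarrow\ \sum_{p\ge1}\Phi_p\,\mathbb P\Big(\sum_{j\le p}U_j>b,\ \max_{j\le p}U_j>\beta-\kappa\Big). \tag{21}$$

The right side is continuous in $b$.

We also have

$$\sum_S\frac{\Delta R_S}{\Delta+nR_S}\le\epsilon^{\rm GP}_{\rm reg}(R,n)\le\sum_{S:\,R_S\le d^{-b}}R_S+\frac{(1+\Delta)d^b}n .$$

The lower bound is Jensen's inequality for the trace of the inverse posterior precision matrix. For the upper bound, estimate each coefficient with $R_S>d^{-b}$ by its empirical mean. There are at most $d^b$ of them, and each estimate has mean-square error at most $(1+\Delta)/n$.

Use (21) with $b\downarrow\beta$ in the lower bound and with $b\uparrow\beta$ in the upper bound. This proves (6).

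For $L=1$, the covariance of the target is exactly $\Phi(K_0)$. The best predictor that is linear in the labels therefore has error $\epsilon^{\rm GP}_{\rm reg}(\Phi(K_0),n)$. The same computation without the marking condition gives its limit. ∎
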